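# On the Distance of Fuzzy Equivalence Relations from Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A fuzzy rule base with $m$ membership functions induces a fuzzy equivalence relation, the minimum of $m$ biimplications. For the Minimum t-norm this relation is known to be a kernel. We determine how much of this result survives for an arbitrary left-continuous t-norm $T$. For every $m\ge4$, the worst-case uniform distance of the relation from the set of kernels equals, up to absolute constants, the largest gap between a truth value and its $m$-th $T$-power. For $m=3$, the worst-case distance is at least a constant times $\delta^2$, where $\delta$ is the uniform distance of $T$ from the Minimum, and the Aczél–Alsina t-norms attain this order. In particular, the Minimum is the only left-continuous t-norm for which three membership functions always yield a kernel. For continuous profiles that decrease strictly to zero, the bounds give a sharp quantitative form of Misiewicz's theorem on positive-definite functions of the maximum norm.

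**Keywords:** kernel, left-continuous triangular norm, fuzzy equivalence relation, maximum norm, Schoenberg's problem

## 1. Motivation

A similarity measure built from expert knowledge can serve as an inner product only if it is positive-semidefinite. In fuzzy logic, the standard way to obtain a similarity from membership functions $\mu_1,\dots,\mu_m:\mathcal X\to[0,1]$ is

$$E(x,y)=\min_{1\le i\le m}\overleftrightarrow T(\mu_i(x),\mu_i(y)),\tag{1}$$

where $\overleftrightarrow T$ is the biimplication of a left-continuous t-norm $T$; see Valverde (1985).

Moser (2006) showed that every $[0,1]$-valued kernel with unit diagonal has this form, if infinite families are admitted. In the converse direction, he proved that (1) is always a kernel for the Minimum $T_M$, and he treated a single membership function for the Product and the Łukasiewicz t-norm. It is natural to ask whether another t-norm could take the place of $T_M$, at least for few membership functions or after a small correction of the values of $E$.

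Let $\varepsilon_m(T)$ be the worst-case uniform distance of (1) from the set of kernels. Let $\delta_m(T)$ be the supremum of $a-T(a,\dots,a)$, with $m$ arguments. We prove that there is an absolute constant $c>0$ such that every left-continuous t-norm satisfies

$$c\,\delta_2(T)^2\le\varepsilon_3(T)\le12\,\delta_2(T),\qquad c\,\delta_m(T)\le\varepsilon_m(T)\le6\,\delta_m(T)\quad(m\ge4).$$

For $m=3$, both extreme orders occur. For $m=2$ there is no such lower bound, as the Product shows.

The closest earlier work concerns a problem of Schoenberg (1938). Misiewicz (1989) proved that a continuous positive-definite function of the maximum norm on $\mathbb R^3$ is constant; for other norms see Zastavnyi (1993) and Koldobsky (2009). Her theorem implies that (1) can fail to be a kernel when $m=3$ and $T$ is strict. It does not give the size of the failure. Moreover, a general left-continuous t-norm may be discontinuous and need not have an additive generator, so that no norm is available. The difference between three and four membership functions reflects a result of Kalton et al. (2007): every three-dimensional normed space embeds in $L_0$, whereas this fails in dimension four. To our knowledge, the sharp estimates above are new even for strict t-norms.

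Section 2 fixes the notation. Section 3 treats four or more membership functions, and Section 4 treats three, together with the extremal examples. Two longer proofs are deferred to the appendix.

## 2. Prerequisites

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. No attempt is made to optimize them. We write $\asymp$ for equality up to such constants. On $\mathbb R^m$, the symbol $\|\cdot\|$ denotes the maximum norm.

### 2.1 Kernels

**Definition 1** *A kernel on $\mathcal X$ is a symmetric positive-semidefinite function $k:\mathcal X^2\to\mathbb R$. The distance of $E:\mathcal X^2\to\mathbb R$ from the kernels is $\inf_k\sup_{x,y}|E(x,y)-k(x,y)|$.*

Every kernel is an inner product of feature vectors in a Hilbert space. Products and mixtures of kernels are kernels. By Tychonoff's theorem, the distance in Definition 1 is the supremum of the corresponding distances on finite subsets of $\mathcal X$. We also use the classical facts that $(1-|u-v|)_+$ and $\exp(-|u-v|^\alpha)$, $0<\alpha\le1$, are kernels on $\mathbb R$.

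### 2.2 Triangular Norms

A t-norm is a commutative, associative, non-decreasing operation on $[0,1]$ with neutral element $1$; see Klement et al. (2000). All t-norms in this paper are left-continuous. We write $a*b=T(a,b)$, $a^{(0)}=1$ and $a^{(n+1)}=a^{(n)}*a$.

**Definition 2** *The $n$-th defect of $T$ is $\delta_n=\delta_n(T)=\sup_a(a-a^{(n)})$. We abbreviate $\delta=\delta_2$.*

By monotonicity, $\delta=\sup_{a,b}(\min(a,b)-a*b)$. Hence $\delta=0$ only for $T=T_M$. The defects are non-decreasing in $n$, and $a^{(nl)}=(a^{(n)})^{(l)}$ gives

$$\delta_{nl}\le\delta_n+\delta_l.\tag{2}$$

By left-continuity, the square root $\rho(t)=\max\{s:s*s\le t\}$ exists. It satisfies $t\le\rho(t)\le t+\delta$, and $\rho(t)<1$ for $t<1$.

### 2.3 T-Equivalences

Let $B=\overleftrightarrow T$. This symmetric function is determined by the adjunction

$$B(u,v)\ge t\iff v*t\le u\qquad(u\le v).\tag{3}$$

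It satisfies $B(u,u)=1$, $B(u,1)=u$, $B(u,v)\ge\min(u,v)$ and $B(u,v)*B(v,w)\le B(u,w)$. Shrinking the interval between $u$ and $v$ cannot decrease $B(u,v)$.

Consider the powers $\varphi_i=s^{(i)}$ of some $s$. Once two consecutive powers agree, the sequence stays constant. Therefore, if $\varphi_N<\varphi_{N-1}$, then (3) yields

$$\varphi_{j-i}\le B(\varphi_i,\varphi_j)<\varphi_{j-i-1}\qquad(0\le i<j\le N).\tag{4}$$

**Definition 3** *For $x,y\in[0,1]^m$ let $E_m(x,y)=\min_iB(x_i,y_i)$. Its distance from the kernels is denoted by $\varepsilon_m=\varepsilon_m(T)$.*

Every relation (1) is a pull-back of $E_m$, and $E_m$ is itself of the form (1). Thus $\varepsilon_m$ is the worst case over all universes and all choices of $m$ membership functions. It is non-decreasing in $m$. For every finitely supported $\sigma:[0,1]^m\to\mathbb R$,

$$\sum_{x,y}\sigma(x)\sigma(y)E_m(x,y)\ge-\varepsilon_m\Big(\sum_x|\sigma(x)|\Big)^2.\tag{5}$$

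A decreasing homeomorphism $\psi:[0,\infty]\to[0,1]$ defines the strict t-norm

$$T_\psi(a,b)=\psi\big(\psi^{-1}(a)+\psi^{-1}(b)\big).\tag{6}$$

In this case $\varepsilon_m$ equals the distance of $\psi(\|u-v\|)$ from the kernels on $\mathbb R^m$. Indeed, $E_m$ vanishes between points with different sets of zero coordinates. On each remaining block, the substitution $x_i=\psi(u_i)$ turns it into a restriction of $\psi(\|u-v\|)$. Conversely, every finite subset of $\mathbb R^m$ can be translated into $[0,\infty)^m$.

## 3. Estimating the Distance for Four or More Membership Functions

**Theorem 4** *For every left-continuous t-norm and every $m\ge4$,*

$$c\,\delta_m\le\varepsilon_m\le6\,\delta_m.$$

For $T_M$ all three terms vanish, since (1) is then a kernel (Moser, 2006, Theorem 10). In the proofs of the bounds we therefore assume $\delta>0$. The upper bound is the following statement, proved in Appendix A.1.

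**Proposition 5** *For $m\ge3$ there is a $[0,1]$-valued kernel $k$ with unit diagonal such that $|E_m-k|\le6\delta_m$.*

For the lower bound, we average over some of the membership functions. This hides small differences in the remaining ones, and the triangle inequality in Hilbert space then limits large differences as well. A related flatness argument, in terms of second derivatives of norms, is used by Koldobsky and Lonke (1999).

**Lemma 6** *Let $Y,Y'$ be independent random points of $[0,1]^p$ with the same finitely supported distribution. Put $Z=E_p(Y,Y')$ and $D(t)=\mathbb E(Z-t)_+$. For $q\ge1$ and $\varepsilon>\varepsilon_{p+q}$ there is a map $\Phi$ from $[0,1]^q$ to a Hilbert space $H$ with*

$$\Big|\,\|\Phi(x)-\Phi(y)\|_H^2-D(E_q(x,y))\Big|\le2\varepsilon.\tag{7}$$

*Furthermore, for all $s\in[0,1]$ and $n\ge1$,*

$$D(s^{(n)})\le n^2D(s)+4n^2\varepsilon_{p+1}.\tag{8}$$

**Proof.** Let $v$ be a feature map of a kernel within $\varepsilon$ of $E_{p+q}$, and set $\Phi(x)=2^{-1/2}\,\mathbb E\,v(Y,x)$. Then $2\langle\Phi(x),\Phi(y)\rangle$ is within $\varepsilon$ of $\mathbb E\min(Z,E_q(x,y))$. Since $D(t)=\mathbb EZ-\mathbb E\min(Z,t)$, this gives (7).

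Now let $q=1$. We have $B(s^{(i)},s^{(i+1)})\ge s$ and $B(1,s^{(n)})=s^{(n)}$, and $D$ is non-increasing. The triangle inequality gives $D(s^{(n)})-2\varepsilon\le n^2(D(s)+2\varepsilon)$. Letting $\varepsilon\downarrow\varepsilon_{p+1}$ proves (8). ■

Left-continuity alone provides suitable distributions.

**Lemma 7** *(i) If $u<v$ and $B(u,v)<t^{(n)}$, $n\ge1$, there are points $u=y_0<\dots<y_n=v$ with $B(y_{i-1},y_i)<t$ for all $i$.*

*(ii) For $s<1$, $\eta>0$ and $L\in\mathbb N$ there is a finitely supported distribution on $[s,1]$ whose independent samples $Y,Y'$ satisfy*

$$\mathbb P\big(B(Y,Y')\ge\rho^i(s)+\eta\big)\le3\cdot2^{-i}\qquad(0\le i\le L),$$

*where $\rho^i$ is the $i$-th iterate of $\rho$.*

**Proof.** (i) Let $n\ge2$. By (3), $u<(v*t)*t^{(n-1)}$. Left-continuity gives $w<v*t$ with $u<w*t^{(n-1)}$. Hence $u<w<v$, $B(w,v)<t$ and $B(u,w)<t^{(n-1)}$, and induction applies.

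(ii) Write $s_i=\rho^i(s)<1$. Define $t_L=\min(1,s_L+\eta)$ and, going backwards, $t_i=\min(t_{i+1}^{(2)},s_i+\eta)$. The definition of $\rho$ shows that $s_i<t_i\le s_i+\eta$.

Since $B(s,1)<t_0$, repeated use of (i) with $n=2$ gives nested partitions of $[s,1)$. The $i$-th partition has $2^i$ half-open intervals, and the two endpoints of each have biimplication less than $t_i$. Take the uniform distribution on the left endpoints of the finest partition. If $B(Y,Y')\ge t_i$, then $Y$ and $Y'$ lie in equal or adjacent intervals of the $i$-th partition. This has probability at most $3\cdot2^{-i}$. ■

For the rest of the paper, given $T$ with $\delta>0$, we fix $a$ with $a-a^{(2)}\ge\delta/2$ and put

$$b=a^{(2)},\qquad r_j=\rho^j(b).$$

Then $a\le r_1\le r_2\le\dots<1$ and $r_j^{(2^j)}\le b$.

**Lemma 8** *(i) $\varepsilon_4\ge4^{-12}\delta$.*

*(ii) If $J\ge260$ is an integer and $4^{J+2}\varepsilon_3\le\delta$, then $r_J-b\ge J\delta/192$.*

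**Proof.** In Lemma 6, let the $p$ coordinates of $Y$ be independent, each distributed as in Lemma 7(ii) with $s=r_1$. Then $Z\ge r_1$, so $D(b)\ge\delta/2$. For $1\le j<L$,

$$D(r_j)=\int_{r_j}^1\mathbb P(Z>t)\,dt\le\eta+\sum_{i=j}^{L-1}(6\cdot2^{-i})^p(r_{i+1}-r_i)+(6\cdot2^{-L})^p.$$

Apply (8) with $s=r_j$ and $n=2^j$, and let $\eta\to0$ and $L\to\infty$. We obtain

$$\frac\delta2\le6^p4^j\sum_{i\ge j}2^{-pi}(r_{i+1}-r_i)+4^{j+1}\varepsilon_{p+1}.\tag{9}$$

For $p=3$ and $j=10$, the first term on the right is at most $216\cdot\frac87\cdot2^{-10}\delta<\delta/4$. This proves (i).

For $p=2$, sum (9) over $j=1,\dots,J$ and use $r_{J+l+1}-r_{l+1}\le r_J-b+(l+1)\delta$. This gives

$$\frac{J\delta}2\le36\sum_{l\ge0}4^{-l}\big(r_J-b+(l+1)\delta\big)+4^{J+2}\varepsilon_3\le48(r_J-b)+65\delta,$$

and (ii) follows. ■

The dependence on $m$ is obtained by adapting the spectral argument which shows that Hilbert space has metric cotype 2; see Mendel and Naor (2008).

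**Lemma 9** *If $n\ge2$ and $m\ge n^2+1$, then $\delta_n\le32\delta+12\varepsilon_m$.*

**Proof.** Fix $s<1$, put $\varphi_i=s^{(i)}$, and let $N\le n$ be the least index with $\varphi_N=\varphi_n$. If $N\le16$, then $s-\varphi_N\le4\delta$ by (2). Assume $N>16$.

Use Lemma 6 with $p=1$, $q=n^2$, $\varepsilon>\varepsilon_m$ and the distribution of Lemma 7(ii). Then $Z\ge s$. For small $\eta$ and large $L$ we have $D(s)\le\eta+6\delta+3\cdot2^{-L}\le7\delta$. Define

$$f(i_1,\dots,i_q)=\Phi(\varphi_{i_1},\dots,\varphi_{i_q})\qquad\text{on }\{1,\dots,N\}^q.$$

Consider the walk on the path $\{1,\dots,N\}$ which moves to each neighbor with probability $1/4$ and otherwise stays. Its matrix is symmetric, with eigenvalues $\cos^2(\pi j/2N)$, $0\le j<N$. Those with $j\ge1$ lie in $[0,1-1/q]$.

Let $I$ be uniform on $\{1,\dots,N\}^q$. Obtain $I'$ from $I$ by one independent step in every coordinate. Obtain $I''$ from $I$ by resampling one uniformly chosen coordinate. Products of eigenfunctions of the walk diagonalize both transitions. On a product with $d$ non-constant factors, the first has eigenvalue at most $(1-1/q)^d\le1-d/(2q)$, and the second has eigenvalue $1-d/q$. Expanding $f$ in this orthogonal basis and using (7), we get

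$$\mathbb E\|f(I)-f(I'')\|_H^2\le2\,\mathbb E\|f(I)-f(I')\|_H^2\le14\delta+4\varepsilon.$$

Let $l=\lceil N/16\rceil$. With probability at least $1-(2l+1)/N\ge1/2$, the resampled index changes by more than $l$. In that event the corresponding value of $E_q$ is less than $\varphi_l$, by (4). Hence the left-hand side is at least $(s-\varphi_l)/2-2\varepsilon$, and $s-\varphi_l\le28\delta+12\varepsilon$. Finally, $\varphi_n=\varphi_N\ge\varphi_{16l}\ge\varphi_l-4\delta$. ■

**Proof of Theorem 4.** Only the lower bound remains. For $m=4$, use Lemma 8(i) and $\delta_4\le2\delta$. For $m\ge5$, let $n=\lfloor\sqrt{m-1}\rfloor$, so that $m\le(n+1)^2\le n^4$. By (2), Lemma 9 and Lemma 8(i),

$$\delta_m\le4\delta_n\le128\delta+48\varepsilon_m\le C\varepsilon_m.\qquad■$$

## 4. Estimating the Distance for Three Membership Functions

With three membership functions, the defect no longer determines the order of the distance.

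**Theorem 10** *Every left-continuous t-norm satisfies $c\,\delta^2\le\varepsilon_3\le12\,\delta$.*

The upper bound follows from Proposition 5 and $\delta_3\le2\delta$. The lower bound is proved in Appendix A.3. Its idea is as follows. Doubling the exponent of a suitable power $s^{(i)}$ lowers its value by about $\delta$. A smoothed version of this drop persists over about $\delta/\varepsilon_3$ doublings, while the total drop is at most $1$.

**Corollary 11** *A left-continuous t-norm makes (1) a kernel for every choice of three membership functions if and only if it is $T_M$.*

The next theorem shows that neither the exponents in Theorem 10 nor the number three in Corollary 11 can be improved.

**Theorem 12** *(i) For $0<\alpha\le1$, let $T_\alpha$ be the Aczél–Alsina t-norm given by (6) with $\psi(r)=\exp(-r^\alpha)$. Then*

$$\delta\asymp\alpha,\qquad\varepsilon_2=0,\qquad\varepsilon_3\asymp\alpha^2,\qquad\varepsilon_m\asymp\min(1,\alpha\ln m)\quad(m\ge4).$$

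*(ii) For $0<\eta\le1$, let $T$ be an affine copy of the Product on $[1-\eta,1]^2$ and the Minimum elsewhere. Then $\varepsilon_3\asymp\delta=\eta/4$.*

**Proof.** (i) Here $t^{(m)}=t^\beta$ with $\beta=m^\alpha$. Maximizing $t-t^\beta$ gives

$$\delta_m=(1-1/\beta)\beta^{-1/(\beta-1)}\asymp1-m^{-\alpha}\asymp\min(1,\alpha\ln m).$$

Together with Theorem 4, this proves the first and the last assertion.

The second assertion is classical. In the plane, $2\|z\|=|z_1+z_2|+|z_1-z_2|$, so $e^{-t\|u-v\|}$ is a kernel for $t\ge0$. The completely monotone function $\psi$ is a mixture of exponentials.

By Theorem 10, it remains to show that $\varepsilon_3\le5\alpha^2$. We use an explicit embedding of the three-dimensional maximum norm in $L_0$. The existence of such an embedding is due to Kalton et al. (2007); we also need a second moment bound.

Let $(\vartheta_1,\vartheta_2,\vartheta_3)$ be uniform among the triples of angles with sum $0$ modulo $2\pi$. Put $\theta=2(\sin\vartheta_1,\sin\vartheta_2,\sin\vartheta_3)$. We claim that, for every $z\ne0$,

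$$X=\ln\frac{|\langle z,\theta\rangle|}{\|z\|}\quad\text{satisfies}\quad\mathbb EX=0,\quad\mathbb EX^2\le9.\tag{10}$$

By symmetry and scaling, assume $z_3=1=\|z\|$. Then

$$\tfrac12\langle z,\theta\rangle=z_1\sin\vartheta_1+\operatorname{Im}\big(e^{i\vartheta_2}(z_2-e^{i\vartheta_1})\big).$$

The amplitude $M=|z_2-e^{i\vartheta_1}|$ is at least $|z_1\sin\vartheta_1|$. Conditionally on $\vartheta_1$, we may therefore write $\langle z,\theta\rangle=2M(\cos\tau-\cos\tau_0)$, with $\tau$ uniform and $\tau_0$ fixed and real. Consequently,

$$X=\ln|e^{i\vartheta_1}-z_2|+\ln|e^{i\tau}-e^{i\tau_0}|+\ln|e^{i\tau}-e^{-i\tau_0}|.$$

For $|w|\le1$, the function $\ln|e^{i\tau}-w|=-\operatorname{Re}\sum_{n\ge1}w^ne^{-in\tau}/n$ has mean $0$ and second moment at most $\pi^2/12<1$. This proves (10).

Now $k(u,v)=\mathbb E\exp(-|\langle u-v,\theta\rangle|^\alpha)$ is a kernel on $\mathbb R^3$ with unit diagonal. The function $\Psi(t)=\exp(-e^{\alpha t})$ satisfies $|\Psi''|\le\alpha^2$. For $z=u-v\ne0$, Taylor's formula and (10) give

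$$|k(u,v)-\psi(\|z\|)|=\big|\mathbb E\Psi(\ln\|z\|+X)-\Psi(\ln\|z\|)\big|\le\tfrac92\alpha^2.$$

(ii) Clearly $\delta=\eta/4$ and $b\ge1-\eta$. Hence $r_J-b\le4\delta$ for all $J$. The conclusion of Lemma 8(ii) thus fails for $J=769$, which forces $\varepsilon_3>4^{-771}\delta$. The upper bound is contained in Theorem 10. ■

Applied to (6), our results become a quantitative version of Misiewicz's theorem.

**Corollary 13** *Let $\psi$ be continuous and strictly decreasing on $[0,\infty)$, with $\psi(0)=1$ and limit $0$. For $m\ge4$, the distance of $\psi(\|u-v\|)$ from the kernels on $\mathbb R^m$ is*

$$\asymp\ \sup_{r>0}\big(\psi(r)-\psi(mr)\big).$$

*For $m=3$, it is at least $c\sup_{r>0}(\psi(r)-\psi(2r))^2$, and the exponent $2$ is optimal.*

## 5. Conclusion

Among left-continuous t-norms, the guarantee that (1) is a kernel belongs to the Minimum alone as soon as three membership functions are admitted. From four membership functions on, the worst-case correction can be read off from the powers of the t-norm, up to absolute constants. With three, it can be quadratically smaller than the defect, but no smaller. These bounds concern aggregation by the infimum and do not restrict the weighted sums and products of biimplications in Moser (2006, Corollary 12). The constants in our lower bounds are very small, and their best values remain to be determined.

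## Appendix A.

This appendix contains the construction of the approximating kernels and the proof of the quadratic lower bound. We assume $\delta>0$ throughout.

### A.1 Proof of Proposition 5

Let $\gamma=\delta_3$ and fix $t\in(0,1]$. For $u,v\in[0,1]$ put

$$w(u,v)=2^{-(B(u,v)-t)/\gamma}.$$

Call $(u,v)$ a *step* if $B(u,v)\ge t$, that is, if $w(u,v)\le1$. The weight of a path of steps is the sum of their values $w$.

We first use the chaining argument of Frink (1937). By $T$-transitivity,

$$w(u_0,u_3)\le2\max\{w(u_0,u_1),w(u_1,u_2),w(u_2,u_3)\}.$$

It follows by induction that the endpoints of a non-empty path of weight $S$ satisfy $w\le2S$. Indeed, choose a step such that the parts before and after it each have weight at most $S/2$. The endpoints of each of the three parts then satisfy $w\le S$. This includes empty parts, since $w$ is minimal on the diagonal.

In particular, the endpoints of a path of weight at most $1/2$ form a step. A path of weight less than $m+1$ can be cut greedily into at most $2m+1$ pieces of weight greater than $1/2$ and a remainder of weight at most $1/2$. Each piece is a path of weight at most $1/2$ followed by one step. Writing $d(u,v)$ for the infimum of the weights of paths from $u$ to $v$, with $d(u,u)=0$, we conclude that

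$$d(u,v)<m+1\ \Longrightarrow\ B(u,v)\ge t^{(4m+3)}\ge t-\delta_{4m+3}.\tag{11}$$

In each class of points connected by paths, choose a point $o$ and set $f(u)=\operatorname{sign}(u-o)\,d(o,u)$. A point lying between the endpoints of a step divides it into two steps, neither of larger weight. This has two consequences.

- Every step satisfies $|f(u)-f(v)|\le2w(u,v)$.
- If $u\le v\le v'$ lie in one class, inserting $v$ into a path from $u$ to $v'$ gives $d(u,v)+d(v,v')\le d(u,v')+1$.

The second consequence gives $d(u,v)\le|f(u)-f(v)|+1$ for points of the class on the same side of $o$. On opposite sides, the same bound follows from the triangle inequality.

Define a kernel $\kappa_t$ by $\kappa_t(u,v)=(1-|f(u)-f(v)|/m)_+$ within each class and by $0$ between classes. Put $k_t(x,y)=\prod_{i=1}^m\kappa_t(x_i,y_i)$ and $e=E_m(x,y)$. The preceding estimates and (11) yield

$$k_t(x,y)\ge1-2\cdot2^{-(e-t)/\gamma}\quad\text{if }t\le e,\qquad k_t(x,y)=0\quad\text{if }t>e+\delta_{4m+3}.$$

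Let $n=\lceil1/\gamma\rceil$ and $k=\frac1n\sum_{j=1}^nk_{j/n}$. This is a $[0,1]$-valued kernel with unit diagonal. Since $4m+3\le m^3$, it satisfies $k(x,y)\le e+3\delta_m$. On the other hand,

$$k(x,y)\ge e-\frac1n-\frac2n\sum_{l\ge0}2^{-l/(n\gamma)}\ge e-\frac3n-\frac{2\gamma}{\ln2}\ge e-6\delta_m.\qquad■$$

### A.2 Two Auxiliary Lemmas

The first lemma replaces the divisibility that a continuous t-norm would provide.

**Lemma 14** *For every integer $K\ge1$ and every $\eta>0$ there is $s\in[a,1)$ such that some power of $s$ is at most $b$ and*

$$s-s^{(K)}\le4K^2\varepsilon_2+\eta.$$

**Proof.** Let $S$ be the set of all $s$ having a power at most $b$. It is an initial interval containing $a$ but not $1$. For $n\ge1$, we have $s\in S$ if and only if $s^{(n)}\in S$. Put $s_*=\sup S$.

If $s_*\notin S$, then $s_*^{(K)}\notin S$, and so $s_*^{(K)}=s_*$. By left-continuity, any $s<s_*$ sufficiently close to $s_*$ will do.

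If $s_*\in S$, then $s_*<1$. For all $t>s_*$ and all $n$, we have $t^{(n)}>s_*=B(s_*,1)$. Lemma 7(i) gives $n+1$ points of $[s_*,1]$ whose pairwise biimplications are less than $t$. Use their uniform distribution in Lemma 6. Then $Z\ge s_*$ and $D(s_*)\le t-s_*+1/(n+1)$, so (8) gives

$$s_*-s_*^{(K)}\le K^2\Big(t-s_*+\frac1{n+1}\Big)+4K^2\varepsilon_2.$$

Let $n\to\infty$ and $t\downarrow s_*$, and take $s=s_*$. ■

The second lemma provides a test function which does not depend on $T$. Let $\Omega=[1,2]^2\times[5,6]$. Fix a smooth real function $\chi\not\equiv0$ on $\mathbb R^3$, even in each variable, which vanishes unless $(|\xi_1|,|\xi_2|,|\xi_3|)\in\Omega$. Let $h$ have Fourier transform $i\operatorname{sign}(\xi_3)\chi(\xi)$. Then $h$ is a real, odd Schwartz function. Define

$$g(z)=\int h(u)h(u+z)\,du,\qquad F(r)=\int_{\|z\|<r}g(z)\,dz,\qquad G(r)=\int_0^rF(t)\frac{dt}t,$$

and write $\omega(r)=\min(r,1/r)$.

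**Lemma 15** *We have $|G|\le C\omega$ and $\kappa:=\int_0^\infty G(r)\,dr/r>0$.*

**Proof.** Since $\hat g=\chi^2$ vanishes at the origin, $F$ decreases rapidly at infinity. Also $F(r)=O(r^3)$ at zero. By Parseval's formula,

$$F(r)=\frac8{\pi^3}\int_\Omega\chi(\xi)^2\prod_{l=1}^3\frac{\sin r\xi_l}{\xi_l}\,d\xi=\int_\Omega(\sin ru_1+\sin ru_2-\sin ru_3-\sin ru_4)\,d\lambda(\xi).$$

Here $\lambda$ is a non-zero finite positive measure, $u_{1,2}=\xi_3\pm(\xi_1-\xi_2)$ and $u_{3,4}=\xi_3\pm(\xi_1+\xi_2)$. All four frequencies lie in $[1,10]$, and $u_1u_2>u_3u_4$.

For $0<p<1$ and $u>0$, the integral $\int_0^\infty r^{-1-p}\sin(ru)\,dr$ converges absolutely to $c_pu^p$, where $c_p\to\pi/2$ as $p\downarrow0$. Therefore

$$\int_0^\infty F(r)r^{-p}\frac{dr}r=\frac{\pi p}2\int_\Omega\ln\frac{u_1u_2}{u_3u_4}\,d\lambda+o(p).$$

Comparing the terms of order zero gives $\int F\,dr/r=0$, which implies the bound on $G$. Comparing the terms of order one gives $-\int F(r)\ln r\,dr/r>0$. By partial integration, this number is $\kappa$. ■

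### A.3 Proof of the Lower Bound in Theorem 10

Write $\varepsilon=\varepsilon_3$. We shall choose an absolute integer $\ell\ge1$, put $J=768\ell$, and then choose an absolute constant $A\ge2^J$. The constants $C$ and $C_0$ below do not depend on these choices. We may assume

$$\varepsilon\le A^{-8}\delta^2,\tag{12}$$

since otherwise the assertion holds.

**Step 1: A sequence of powers.** Put $R_0=A\delta^{-1/2}$ and $K=\lceil AR_0\rceil$. By (12), $4K^2\varepsilon_2\le16A^{-4}\delta<\delta/A$. Lemma 14 gives $s\ge a$ whose powers $\varphi_i=s^{(i)}$ eventually reach $[0,b]$ and satisfy $s-\varphi_K\le\delta/A$. Let $N$ be the least index with $\varphi_N\le b$. Since $a-b\ge\delta/2$, we have $N>K$. Moreover, (4) applies.

Let $\nu$ be the measure with mass $\varphi_{i-1}-\varphi_i$ at $i=2,\dots,N$, and put $\Lambda(r)=\nu((r,\infty))$. Thus $\Lambda(i)=\varphi_i-\varphi_N$ for $1\le i\le N$. We have

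$$\nu(\mathbb R)\le1,\qquad\nu((0,K])\le\delta/A,\qquad\nu((r,2r])\le2\delta\quad(r>0).\tag{13}$$

The last bound is trivial for $r<1$. For $r\ge1$ it follows from $\lfloor2r\rfloor\le4\lfloor r\rfloor$ and $\delta_4\le2\delta$. Summation over dyadic intervals gives, for all $R,r>0$,

$$\int\omega(t/R)\,d\nu(t)\le C\delta,\qquad\Lambda(r)\le2\delta N/r.\tag{14}$$

**Step 2: Testing the relation.** Let $R_0\le R\le N$, $Q=[-N/2,N/2]^3$ and $h_R(u)=R^{-3}h(u/R)$. For $u\in Q$, define $y(u)\in[0,1]^3$ by $y(u)_l=\varphi_{\lfloor u_l+N/2\rfloor}$. The map $y$ takes finitely many values, and $\int_Qh_R=0$ because $h$ is odd. Hence (5) gives

$$\iint_{Q^2}h_R(u)h_R(v)\big(E_3(y(u),y(v))-\varphi_N\big)\,du\,dv\ge-C\varepsilon.\tag{15}$$

Put $r=\|u-v\|$. The largest difference $d$ between corresponding indices satisfies $|d-r|<1$. If $r\ge3$, then (4) places the bracket in (15) between $\Lambda(d)$ and $\Lambda(d-1)$. Thus, for every $r$, the bracket differs from $\Lambda(r)$ by at most

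$$\nu((r-2,r+1])+\mathbf 1_{\{r<3\}}.$$

Since $h$ decreases rapidly, the image of $|h_R(u)h_R(v)|\,du\,dv$ under $(u,v)\mapsto r$ has density at most

$$Cr^2R^{-3}(1+r/R)^{-4}\le CR^{-1}\omega(r/R)^2.$$

An atom $i\ge2$ of $\nu$ contributes only for $r\in[i-1,i+2)$, where $r$ is within a factor $2$ of $i$. By (14), replacing the bracket by $\Lambda(r)$ therefore changes the integral by at most $C(\delta/R+R^{-3})$. This is at most $C\delta/R$, because $R\ge\delta^{-1/2}$.

Next we extend the integration to $\mathbb R^3\times\mathbb R^3$. By (14), uniformly in $u$,

$$\int|h_R(v)|\,\Lambda(\|u-v\|)\,dv\le C\delta N/R.$$

As $\int_{\mathbb R^3\setminus Q}|h_R|\le C(R/N)^2$, the extension costs at most $C\delta R/N$. The resulting integral is $\int g(z)\Lambda(R\|z\|)\,dz=\int F(r/R)\,d\nu(r)$. We have shown that

$$\int F(r/R)\,d\nu(r)\ge-C_0\Big(\varepsilon+\frac\delta R+\frac{\delta R}N\Big).$$

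Define $V(R)=\int G(r/R)\,d\nu(r)$. The left-hand side above equals $-RV'(R)$. Integrating, and using $R_0\ge A$, we obtain for $R_0\le R\le R_1\le N$

$$V(R)\ge V(R_1)-C_0\Big(\varepsilon\ln\frac{R_1}R+\frac\delta A+\frac{\delta R_1}N\Big).\tag{16}$$

**Step 3: A scale at which $V$ is large.** By (12) and $A\ge2^J$, Lemma 8(ii) applies and gives $r_J-b\ge4\ell\delta$. If $i<2^{-J}N$, then $\varphi_i^{(2^J)}>b$, and hence $\varphi_i>r_J$. Since $2^{-J}N>R_0>1$, it follows that

$$\nu([2^{-J}N,N])\ge r_J-b\ge4\ell\delta.$$

By (13), at most $2\ell\delta$ of this mass lies in $(2^{-\ell}N,N]$. Thus the interval

$$W=[w_-,w_+]=[2^{-J}N,\,2^{-\ell}N]\subset[R_0,N]$$

satisfies $\nu(W)\ge2\ell\delta$. Lemma 15 gives

$$\Big|\int_WG(r/R)\frac{dR}R-\kappa\mathbf 1_W(r)\Big|\le C\big(\omega(r/w_-)+\omega(r/w_+)\big).$$

Together with (14), this yields $\int_WV(R)\,dR/R\ge(2\kappa\ell-C)\delta$.

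Put $c_1=\kappa/3072$. Fix $\ell$ so large that $2\kappa\ell-C\ge\kappa\ell$ and $C_02^{-\ell}\le c_1$. Since $\int_WdR/R\le768\ell$, there is $R_1\in W$ with $V(R_1)\ge4c_1\delta$.

**Step 4: Counting scales.** By (13), Lemma 15 and $K\ge AR_0$,

$$|V(R_0)|\le C\nu((0,K])+C\int_{(K,\infty)}\frac{R_0}r\,d\nu(r)\le\frac{C\delta}A.$$

Fix $A\ge2^J$ so large that this bound is less than $c_1\delta$ and that $C_0/A\le c_1$. Then (16) implies

$$V(R)\ge2c_1\delta-C_0\varepsilon\ln(R_1/R)\qquad(R_0\le R\le R_1).$$

Taking $R=R_0$ shows that $\varepsilon>0$ and $\ln(R_1/R_0)>c_1\delta/(C_0\varepsilon)$. Consequently, $V\ge c_1\delta$ on a subinterval of $[R_0,R_1]$ of logarithmic length $c_1\delta/(C_0\varepsilon)$. Therefore

$$\frac{c_1^2\delta^2}{C_0\varepsilon}\le\int_0^\infty|V(R)|\frac{dR}R\le\nu(\mathbb R)\int_0^\infty|G(r)|\frac{dr}r\le C,$$

that is, $\varepsilon\ge c\,\delta^2$. ■
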